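\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathfrak M}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Tset}{T_{\mathrm{set}}}

\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Multi-CALF in the Worst Case:\\ Exact Statistical Guarantees for Policy Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-CALF switches at random between an unverified policy and an alternative policy whose convergence certificate holds with probability $1-\eps$. We determine the best possible guarantee for this scheme. A scalar recursion bounds every nondecreasing function of the distances to the goal, and the bound is attained for a family of certificates that dominates all others. This gives the exact worst-case tails of the overshoot and of the reaching times. With no assumption on the critics, we also prove almost sure convergence, bounds on overshoot and first reaching time at every confidence level, and a settling time that is a sum where the earlier one was a product. For exponential certificates and linear growth, we compute the exact threshold below which the acceptance probability need not decay at all.
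\end{abstract}

\section{INTRODUCTION}

Policies trained by reinforcement learning (RL) often earn high returns, but they rarely come with a proof that the system reaches its target. An established remedy is to share control with a trusted policy \cite{Seto,Perkins}.

Multi-CALF, due to Malaniya et al.\ \cite{Multi}, is a scheme of this kind. It accepts a \emph{base policy} with summable probabilities and otherwise runs an \emph{alternative policy}, which obeys a $\KL$ bound with probability $1-\eps$. The main result \cite[Theorem~2]{Multi} also assumes that a critic confines the base policy to a bounded set. It asserts, with confidence $1-\eps$, a bound on the overshoot and a settling time $\T\tau_f$. Here $\T$ is the time at which random acceptances end and $\tau_f$ is a recovery time. Section~\ref{sec:examples} shows that the explicit constants in its proof are not valid for $\eps>0$, since the certificate can fail again after each base action.

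The closest other work concerns related algorithms that also accept an action when a critic improves \cite{Wrapper,WrapperJ,Envelope,Agency}. The recent uniform results in \cite{WrapperJ,Envelope} replace the certificate by a bound in mean or an almost sure bound. For instance, \cite[Theorem~2]{Envelope} bounds the overshoot probability by a quantity proportional to the horizon. Its reaching times are again products, and its base policy is again confined. Random switching \cite{Chatterjee,Cetinkaya} and stability in probability \cite{Teel} have also been studied through Lyapunov functions. We assume neither a Lyapunov function nor continuity of the dynamics.

Our starting point is that the certificate holds from every state, including the state in which it has just failed. A failure and a base action therefore have the same effect: one uncontrolled step, followed by a fresh certificate. The contributions are:
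\begin{itemize}
\item Goal reaching with probability one instead of $1-\eps$ (Theorem~\ref{thm:basic}).
\item The exact worst-case value of every monotone criterion, with an instance that attains it (Theorem~\ref{thm:exact}, the main result).
\item Explicit bounds at every confidence level for arbitrary critics, and an additive settling time with optimal limiting confidence (Theorem~\ref{thm:uniform}).
\item The exact critical acceptance probability for exponential certificates and linear growth (Theorem~\ref{thm:critical}).
\end{itemize}

\section{PROBLEM STATEMENT}

\subsection{Markov Decision Process}

The model is that of \cite{Multi}. The state space $\mathbb S$ is a finite-dimensional Banach space, and the action space is compact. The next state $S'$ is drawn from a kernel $p(\cdot\mid s,a)$ and satisfies $\|S'\|\le\bar p(s,a)$ almost surely, where $\bar p$ is upper semicontinuous. Kernels need not have Lebesgue densities. Those in our examples have densities with respect to counting measure on a countable set.

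\subsection{Policies and Value Functions}

The base policy $\pi_b$ and the alternative policy $\pi_a$ are stationary. Their critics $\hat v_b,\hat v_a:\mathbb S\to\R$ are arbitrary Borel functions. Rewards play no role in the analysis.

\subsection{Goal Set and Goal Reaching Property}

The goal set $\G$ is a compact neighborhood of the origin, and $d(s)$ is the distance from $s$ to $\G$. A continuous function $\beta(r,t)\ge0$ is of class $\KL$ if it is increasing in $r$, vanishes at $r=0$, and decreases to zero in $t$. Throughout, $\eps\in[0,1)$.

\begin{dfn}[Goal Reaching \cite{Multi}]
The policy $\pi_a$ is \emph{$\eps$-improbable goal reaching} if, from every initial state, $\PP[d(S_t)\to0]\ge1-\eps$ under $\pi_a$. It has the \emph{certificate} $(\beta,\eps)$ if $\beta\in\KL$, $\beta(r,0)\ge r$, and from every initial state $s$,
\[
\PP\bigl[d(S_t)\le\beta(d(s),t)\text{ for all }t\bigr]\ge1-\eps .
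\]
\end{dfn}

The condition $\beta(r,0)\ge r$ is forced by the case $t=0$.

\begin{dfn}[Growth Bound]
A \emph{growth bound} is a continuous nondecreasing function $F$ with $F(r)\ge r$ such that $d(S')\le F(d(s))$ almost surely, for all $s$ and $a$.
\end{dfn}

A growth bound always exists. The function $F_0(r)=\sup\{\bar p(s,a):d(s)\le r\}$ is finite by compactness, and $F(r)=r+\int_r^{r+1}F_0$ will do. Conversely, a growth bound supplies $\bar p(s,a)=F(d(s))+\max_{g\in\G}\|g\|$.

\section{PROPOSED APPROACH}

\subsection{Overview and Key Insight}

Suppose that $\pi_a$ starts at distance $r$. While its certificate holds, the distance after $j$ steps is at most $x_j(r)$, where
\begin{equation}\label{eq:x}
x_0(r)=r,\quad x_{j+1}(r)=\min\{F(x_j(r)),\beta(r,j+1)\}.
\end{equation}
Each $x_j$ is nondecreasing, and $x_j(r)\le\beta(r,j)$. We will show that the worst system follows this path exactly and spends its whole failure probability at a single step. Only the choice of that step remains to be optimized.

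\subsection{Action Selection Mechanism}

We leave the algorithm of \cite{Multi} unchanged. It has a threshold $\nu>0$, acceptance probabilities $\rho_t(s)$, and reference values initialized as $v_i^\dagger=\hat v_i(s_0)$, $i\in\{a,b\}$. At time $t$ it does the following.
\begin{enumerate}
\item Compute $\Delta_i=\hat v_i(S_t)-v_i^\dagger$. Put $I_t=1$ if $\Delta_b/v_b^\dagger>\Delta_a/v_a^\dagger$. Otherwise, or if a ratio is undefined, put $I_t=0$.
\item Draw $U_t$ uniformly from $[0,1]$. Act by $\pi_b$ if $U_t<\rho_t(S_t)I_t$, and by $\pi_a$ otherwise.
\item For each $i$ with $\Delta_i\ge\nu$, reset $v_i^\dagger$ to $\hat v_i(S_t)$.
\end{enumerate}
Let $\rho_t(s)\le\bar\rho_t\le1$ for $t\ge1$. Since $I_0=0$, we set $\bar\rho_0=0$. Call $t$ \emph{open} if $U_t<\bar\rho_t$. Base actions occur only at open times. Write
\[
D_t=d(S_t),\quad \Lambda=\sum_t\bar\rho_t,\quad \Pi_t=\prod_{u\ge t}(1-\bar\rho_u).
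\]

\subsection{Theoretical Analysis}

We realize a step under $\pi_i$ as $S_{t+1}=\varphi_i(S_t,Z_t)$, where $\varphi_i$ is Borel and all the $U_t,Z_t$ are independent and uniform. Let $\F_t$ be generated by $(U_u,Z_u)_{u<t}$. The \emph{shadow} started at time $t$ is the trajectory
\[
Y^t_0=S_t,\qquad Y^t_{j+1}=\varphi_a(Y^t_j,Z_{t+j}).
\]
This coupling is also used in \cite{Envelope}. With $\min\emptyset=\infty$, define
\begin{align*}
\gamma_t&=\min\{j\ge0:t+j\text{ is open}\},\\
\sigma_t&=\min\{j\ge0:d(Y^t_{j+1})>\beta(D_t,j+1)\},
\end{align*}
and let $\ell_t=\gamma_t\wedge\sigma_t$ be their minimum.

\begin{lemma}[Restart]\label{lem:restart}
Let $F$ be a growth bound and $(\beta,\eps)$ a certificate of $\pi_a$. Then $\gamma_t$ is independent of $(\F_t,\sigma_t)$, and $\PP[\sigma_t<\infty\mid\F_t]\le\eps$. This inequality also holds if we condition in addition on all the $U_u$. Moreover, $\{\ell_t=j\}\in\F_{t+j+1}$, and almost surely
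\begin{align*}
D_{t+j}&\le x_j(D_t)&&\text{if }j\le\ell_t,\\
D_{t+j+1}&\le F(x_j(D_t))&&\text{if }j=\ell_t.
\end{align*}
\end{lemma}

\begin{proof}
The variable $\gamma_t$ depends only on $(U_u)_{u\ge t}$. The shadow is a trajectory of $\pi_a$ that depends only on $S_t$ and $(Z_u)_{u\ge t}$. This gives the probabilistic claims, and measurability follows from the definitions. For $1\le j\le\ell_t$ we have $S_{t+j}=Y^t_j$, so $D_{t+j}\le\min\{F(D_{t+j-1}),\beta(D_t,j)\}$. Induction gives the first inequality, and the growth bound gives the second.
\end{proof}

\begin{theorem}[Almost Sure Goal Reaching]\label{thm:basic}
If $\pi_a$ is $\eps$-improbable goal reaching and $\Lambda<\infty$, then $D_t\to0$ almost surely.
\end{theorem}

\begin{proof}
We use a standard zero--one argument. Run $\pi_a$ alone and let $E=\{d(S_t)\to0\}$. By the Markov property, $\PP[E\mid S_0,\dots,S_t]\ge1-\eps>0$. By L\'evy's zero--one law \cite{Durrett}, the left side tends to $\mathbf 1_E$ almost surely. Hence $\PP[E]=1$ from every state.

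Thus, under Multi-CALF, all of the countably many shadows converge to $\G$ almost surely. By the Borel--Cantelli lemma only finitely many times are open, so the trajectory eventually coincides with a shadow.
\end{proof}

We next specify the class over which the worst case is taken.

\begin{dfn}[Instances]
An \emph{instance} consists of a process, a goal set, the inputs of the algorithm and an initial state $s_0$. Given $(\beta,\eps,F,\bar\rho)$ and $d^\circ>0$, the class $\M$ consists of all instances such that:
\begin{itemize}
\item[(A1)] $F$ is a growth bound and $d(s_0)\le d^\circ$;
\item[(A2)] $\pi_a$ has the certificate $(\beta,\eps)$;
\item[(A3)] $\rho_t(s)\le\bar\rho_t$ for all $s$ and all $t\ge1$.
\end{itemize}
An instance is \emph{gated} if $\hat v_b$ is continuous, the sets $\{\hat v_b\ge\hat v_b(s)\}$ are bounded, and $\rho_t(s)=0$ whenever $\hat v_b(s)<\hat v_b(s_0)$.
\end{dfn}

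Theorem~2 of \cite{Multi} concerns gated instances with $\Lambda<\infty$. For these, let $v_{\min}=\min\{\hat v_b(s):d(s)\le d^\circ\}$ and
\[
d_{\max}=\max\bigl\{d^\circ,\ \sup\{\bar p(s,a):\hat v_b(s)\ge v_{\min}\}\bigr\}.
\]
This number is finite, and every base action lands within distance $d_{\max}$ of $\G$.

\begin{dfn}
We call $\beta$ \emph{consistent} if $\beta(r,t+u)\le\beta(\beta(r,t),u)$ for all $r,t,u\ge0$.
\end{dfn}

Consistency says that the bound is not improved by applying it twice. It holds for $Cq^tr$ with $C\ge1$ and $0<q<1$. More generally, it holds for $\alpha_1^{-1}(\alpha_2(r)e^{-t})$ with $\alpha_1\le\alpha_2$ of class $\mathcal K_\infty$. Every $\KL$ function is dominated by one of this form \cite[Proposition~7]{Sontag}.

Fix a horizon $n$ and a Borel function $f:\R_{\ge0}^{n+1}\to\R$ that is nondecreasing in each argument. For a history $h=(h_0,\dots,h_t)$ with $m=n-t\ge1$, write $x_j=x_j(h_t)$ and define the longer histories
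\begin{align*}
h^j&=(h,x_1,\dots,x_j,F(x_j)),\quad 0\le j<m,\\
h^m&=(h,x_1,\dots,x_m).
\end{align*}
Set $W(h)=f(h)$ if $t=n$. For $t<n$, set
\begin{equation}\label{eq:W}
\begin{aligned}
Q_J(h)&=\E\,W(h^{\gamma_t\wedge J}),\qquad 0\le J\le m,\\
W(h)&=(1-\eps)\,Q_m(h)+\eps\max_{0\le J\le m}Q_J(h).
\end{aligned}
\end{equation}
The expectation is a finite sum, determined by $\PP[\gamma_t\ge j]=\prod_{i<j}(1-\bar\rho_{t+i})$. The recursion involves neither the state space nor the critics.

\begin{theorem}[Exact Worst Case]\label{thm:exact}
Let $\bar\rho$ be any schedule, summable or not. Every instance in $\M$ satisfies $\E f(D_0,\dots,D_n)\le W(d^\circ)$. If $\beta$ is consistent, then
\[
\max_{\M}\ \E f(D_0,\dots,D_n)=W(d^\circ),
\]
and the maximum is attained by a gated instance in $\R^2$ with two actions and finitely many reachable states.

If $\beta$ is consistent and criteria $f_n\ge0$ of this kind increase to $f_\infty$, then $\sup_\M\E f_\infty=\lim_nW_n(d^\circ)$, where $W_n$ is built from $f_n$. The supremum over gated instances is the same.
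\end{theorem}

\begin{proof}
We prove the bound, construct an instance, and check that it is admissible and attains the bound.

\textit{Step (i): The upper bound.}
Each $h^j$ is continuous and nondecreasing in $h$. By backward induction, $W$ is Borel and nondecreasing. Let $H_t=(D_0,\dots,D_t)$, which is bounded by (A1). We prove by backward induction that
\[
\E[f(H_n)\mid\F_t]\le W(H_t).
\]
This is clear for $t=n$. Let $t<n$ and $h=H_t$. On $\{\ell_t=j\}$ with $j<m$, Lemma~\ref{lem:restart} gives $H_{t+j+1}\le h^j$ coordinatewise. This event lies in $\F_{t+j+1}$, so the induction hypothesis applies to it at time $t+j+1$. On $\{\ell_t\ge m\}$ we have $H_n\le h^m$. Hence
\begin{align*}
\E[f(H_n)\mid\F_t]&\le\E[W(h^{\gamma_t\wedge\sigma_t\wedge m})\mid\F_t]\\
&=\sum_{J=0}^m\PP[\sigma_t\wedge m=J\mid\F_t]\,Q_J(h),
\end{align*}
where the equality uses the independence of $\gamma_t$. The weight of $J=m$ is at least $1-\eps$, so the sum is at most $W(h)$. Finally, $W(D_0)\le W(d^\circ)$.

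\textit{Step (ii): The extremal instance.}
Let $\G$ be the closed unit disk in the Euclidean plane. Consider the finitely many histories generated from $(d^\circ)$ by the maps $h\mapsto h^j$. For each such $h=(h_0,\dots,h_t)$ and each $0\le j\le n-t$, choose a point $[h,j]$ of norm $1+x_j(h_t)$. Choose these \emph{nodes} distinct, and put $s_0=[(d^\circ),0]$. For $t<n$, let $J(h)$ attain the maximum in \eqref{eq:W}.

The policies $\pi_a$ and $\pi_b$ play actions $\mathsf a$ and $\mathsf b$. From $[h,j]$ with $j<n-t$:
\begin{itemize}
\item $\mathsf b$ leads to $[h^j,0]$;
\item if $j\ne J(h)$, then $\mathsf a$ leads to $[h,j+1]$;
\item if $j=J(h)$, then $\mathsf a$ leads to $[h^j,0]$ with probability $\eps$, and to $[h,j+1]$ otherwise.
\end{itemize}
All remaining transitions lead to the origin. Let $R$ bound the norms of the nodes, and take
\begin{equation}\label{eq:critics}
\begin{gathered}
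\hat v_b(s)=e^{-\max\{0,\|s\|-R\}},\quad \hat v_a(s)=1+e^{-\|s-s_0\|},\\
\rho_t(s)=\bar\rho_t\mathbf 1\{\|s\|\le R\}.
\end{gathered}
\end{equation}
The instance is gated. It never returns to $s_0$, so $\Delta_b=0>\Delta_a$ for $t\ge1$ and the reference values never change. Thus $\mathsf b$ is played exactly at the open times.

\textit{Step (iii): Verification.}
Conditions (A1) and (A3) hold by construction. For (A2), we claim that
\begin{equation}\label{eq:cons}
\beta(r,i+j)\le\beta(x_i(r),j)\quad\text{for all }i,j\ge0.
\end{equation}
For $i=0$ this is an equality. Let $i\ge1$. If $x_i(r)=\beta(r,i)$, the claim is consistency. Otherwise $x_i(r)=F(x_{i-1}(r))\ge x_{i-1}(r)$, and induction on $i$ gives
\[
\beta(r,i+j)\le\beta(x_{i-1}(r),j+1)\le\beta(x_i(r),j).
\]
With probability at least $1-\eps$, the policy $\pi_a$ started at $[h,i]$ visits $[h,i+1],[h,i+2],\dots$ and then stays at the origin. Its distance after $j$ steps is then at most $x_{i+j}(h_t)\le\beta(x_i(h_t),j)$, by \eqref{eq:cons}. From any other state it moves directly to the origin. This proves (A2).

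When the trajectory is at $[h,0]$, the time is $t$ and the past distances are $h$. The index at which it leaves the chain $[h,\cdot]$ has the law of $\gamma_t\wedge J(h)$ with probability $\eps$, and of $\gamma_t\wedge m$ otherwise. So the conditional expectation of $f(H_n)$ at $[h,0]$ satisfies \eqref{eq:W}, and $\E f(H_n)=W(d^\circ)$.

The last assertions follow by monotone convergence and by exchanging the suprema over $n$ and over instances.
\end{proof}

Fix $d^*\in(0,d^\circ)$. The first reaching time and the settling time are
\begin{align*}
T_{\mathrm{hit}}&=\min\{t:D_t\le d^*\},\\
\Tset&=\min\{t:D_u\le d^*\text{ for all }u\ge t\}.
\end{align*}
Theorem~\ref{thm:exact} gives the exact worst-case probabilities of the events $\{\sup_uD_u>\delta\}$, $\{T_{\mathrm{hit}}>t\}$ and $\{\Tset>t\}$. In these cases $W(h)$ depends only on the current time and distance, until the event is decided. The theorem also covers any discounted sum of nonnegative nondecreasing costs of $D_t$.

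We now give bounds in closed form. Starting from a number $r_0$, define
\begin{gather*}
\delta_k=\max_jx_j(r_k)\le\beta(r_k,0),\qquad r_{k+1}=F(\delta_k),\\
\tau_k=\min\{j\ge1:\beta(\delta_k,j)\le d^*\}.
\end{gather*}
Let $\T$ be the first time from which no time is open, so that $\PP[\T\le t]=\Pi_t$.

\begin{theorem}[Uniform Goal Reaching]\label{thm:uniform}
Let $\Lambda<\infty$ and let $\beta$ be arbitrary. For any instance in $\M$, take
\begin{equation}\label{eq:free}
r_0=d^\circ,\qquad\eta_k=(1+\eps)e^{\Lambda}\Bigl(\frac{1+\eps}{2}\Bigr)^{k+1}.
\end{equation}
For a gated instance, one may take instead
\begin{equation}\label{eq:gated}
r_0=d_{\max},\qquad\eta_k=(1+\Lambda)\eps^{k+1}.
\end{equation}
In both cases $\eta_k\to0$, and the following hold for all $k\ge0$.
\begin{itemize}
\item[(C1)] \textit{(Overshoot)} $\PP[\sup_tD_t\le\delta_k]\ge1-\eta_k$.

\item[(C2)] \textit{(Reaching time)} With probability at least $1-\eta_k$, at most $(k+1)\tau_k$ times $t\ge\T$ have $D_t>d^*$, and so $T_{\mathrm{hit}}\le\T+(k+1)\tau_k$. Under \eqref{eq:free}, $\T$ may be replaced by $0$.

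\item[(C3)] \textit{(Settling time)} For all $t\ge0$,
\begin{align*}
\PP[\Tset\le\T+\tau_k]&\ge(1-\eps)(1-\eta_k),\\
\PP[\Tset\le t+\tau_k]&\ge(1-\eps)(1-\eta_k)\Pi_t.
\end{align*}

\item[(C4)] \textit{(Optimal confidence)} If $F(0)>d^*$, then for each $t\ge1$ some gated instance has $\PP[\Tset\le t+1]=(1-\eps)\Pi_t$. Hence $\inf_\M\PP[\Tset\le t]\to1-\eps$ as $t\to\infty$. If $F(0)=0$, this infimum tends to $1$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step (i): Counting restarts.}
Define stopping times $t_0=0$ and $t_{i+1}=t_i+\ell_{t_i}+1$, stopping at the first infinite value. Call $[t_i,t_{i+1})$ the $i$th \emph{run}. Let $K$ be the number of finite $t_i$ with $i\ge1$.

Condition on all the $U_u$, and let $N$ be the number of open times. A run ends at every open time, so these times divide the time axis into $N+1$ blocks, each beginning with a new run. A run is followed by another one in the same block only if $\sigma_{t_i}<\infty$. By Lemma~\ref{lem:restart}, given the past, a block has more than $k$ additional runs with probability at most $\eps^{k+1}$.

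Put $z=2/(1+\eps)>1$. The conditional generating function of the number of additional runs in a block, evaluated at $z$, is therefore at most $(1-\eps)/(1-\eps z)=1+\eps$. Conditioning block by block,
\[
\E z^K\le\E[z^N(1+\eps)^{N+1}]=(1+\eps)\prod_t(1+\bar\rho_t).
\]
Markov's inequality gives $\PP[K>k]\le\eta_k$, with $\eta_k$ as in \eqref{eq:free}. If $\bar\rho\equiv0$, there is only one block and $\PP[K>k]\le\eps^{k+1}$.

\textit{Step (ii): Spatial bounds.}
Note that $r_i\le\delta_i\le r_{i+1}$. Lemma~\ref{lem:restart} and induction give $D_{t_i}\le r_i$. On $\{K\le k\}$ there are at most $k+1$ runs, and within each,
\[
D_{t_i+j}\le x_j(r_k)\le\min\{\delta_k,\beta(\delta_k,j)\}.
\]
So each run stays within $\delta_k$ of the goal and spends at most $\tau_k$ steps beyond $d^*$. This proves (C1) and (C2) under \eqref{eq:free}.

For a gated instance, consider the shadows started at time $0$ and immediately after each base action. Their expected number is at most $1+\Lambda$, and each starts within distance $d_{\max}$. Apply the preceding argument to each of them, with $\bar\rho\equiv0$ and $r_0=d_{\max}$. With probability at least $1-(1+\Lambda)\eps^{k+1}$, each stays within $\delta_k$ and spends at most $(k+1)\tau_k$ steps beyond $d^*$. The trajectory is made of initial pieces of these shadows, and it follows the last of them from time $\T$ on. This proves (C1) and (C2) under \eqref{eq:gated}.

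\textit{Step (iii): Settling.}
If $D_t\le\delta_k$ and $\gamma_t=\sigma_t=\infty$, then $D_{t+j}\le\beta(\delta_k,j)$ for all $j$, so $\Tset\le t+\tau_k$. By (C1) and Lemma~\ref{lem:restart}, this happens with probability at least $(1-\eta_k)\Pi_t(1-\eps)$. For the first bound in (C3), condition on all the $U_u$. Then $\T$ is constant and $\gamma_\T=\infty$, so the same argument gives the lower bound $(1-\eps)\PP[D_\T\le\delta_k]$. Now apply (C1).

\textit{Step (iv): Optimality.}
Let $F(0)>d^*$. Choose distinct nonzero points $s_0,\dots,s_t\in\G$ and a point $w$ with $d(w)=F(0)$. Both actions move $s_u$ to $s_{u+1}$ for $u<t$. Action $\mathsf a$ moves $s_t$ to $w$ with probability $\eps$. Action $\mathsf b$ moves both $s_t$ and the origin to $w$. All other transitions lead to the origin. With \eqref{eq:critics} and $R$ large, this is a gated instance in $\M$. It has $\Tset\le t+1$ exactly when $w$ is never visited, which has probability $(1-\eps)\Pi_t$. Together with (C3) and $\Pi_t\to1$, this gives the limit $1-\eps$.

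Let $F(0)=0$, and use \eqref{eq:free}. The function $\Phi(r)=F(\beta(r,0))\ge r$ is continuous, nondecreasing and zero at zero. Choose $y>0$ with $\beta(\Phi^{\circ k}(y),0)\le d^*$, and an integer $\tau\ge1$ with $\beta(r_k,\tau)\le y$. On $\{K\le k\}$, the first run with $\ell_{t_i}\ge\tau$ starts by time $k\tau$. From time $t_i+\tau$ to the end of this run, the distance is at most $y\le d^*$. Each later run starts within $\Phi^{\circ k}(y)$, and so stays within $d^*$. Thus $\PP[\Tset\le(k+1)\tau]\ge1-\eta_k$ throughout $\M$.
\end{proof}

\begin{remark}
The gated part of Step (ii) uses only the expected number $M$ of base actions and a bound on where they land, as does the union bound in \cite{Envelope}. So it gives $\PP[\sup_tD_t>\delta_k]\le(1+M)\eps^{k+1}$ for the algorithms of \cite{Wrapper,Envelope} too, with no dependence on a horizon.

The settling result of \cite{Envelope} assumes that $\E d(S_t)\le\beta(d(s),t)$ under $\pi_a$, with $b(r,t)=\sum_{u\ge0}\beta(r,t+u)$ finite. This implies (A2) for every $\eps\in(0,1)$, with the function $(2/\eps)\sqrt{b(r,0)b(r,t)}$. To see this, sum Markov's inequality over $t$ and use $\sum_t\beta(r,t)/\sqrt{b(r,t)}\le2\sqrt{b(r,0)}$.
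\end{remark}

Finally, we drop summability. Suppose that
\begin{equation}\label{eq:linear}
\beta(r,t)=Cq^tr,\qquad F(r)=Lr+c,
\end{equation}
with $C\ge1$, $0<q<1<L$ and $c\ge0$. Put $g_j=\min\{L^j,Cq^j\}$ and $\omega_j=\log(g_j/g_{j-1})$. Writing $\omega_j^\pm\ge0$ for the positive and negative parts, define
\[
\Gamma(\rho)=\log L+\sum_{j\ge1}(1-\rho)^j\bigl(\omega_j^+-(1-\eps)\omega_j^-\bigr).
\]

\begin{theorem}[Critical Acceptance Probability]\label{thm:critical}
Under \eqref{eq:linear}, $\Gamma$ has a unique zero $\rho^*\in(0,1)$, and the following hold.
\begin{itemize}
\item[(C5)] Let $\bar\rho_t\le\rho$ for all $t$, where $0<\rho<\rho^*$. There are $A\ge1$, $\theta>0$ and $\mu\in(0,1)$, depending only on $C,q,L,\eps,\rho$, such that throughout $\M$,
\[
\E D_n^\theta\le A(\mu^nD_0^\theta+c^\theta)\quad\text{for all }n.
\]
If $c=0$ and $\eta\in(0,1)$, then with probability at least $1-\eta$,
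\begin{equation}\label{eq:exp}
D_t\le\Bigl(\frac{A\,\mu^{t/2}}{(1-\sqrt\mu)\eta}\Bigr)^{1/\theta}D_0\quad\text{for all }t.
\end{equation}

\item[(C6)] If $\bar\rho_t\ge\rho^*$ for all $t\ge1$, then some instance in $\M$ has $\PP[D_n>\delta]\to1/2$ for every $\delta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step (i): The drift of a run.}
The sequence $\log g_j$ is concave, and $\omega_j=\log q<0$ for large $j$. So there is $J^*\ge0$ such that $\omega_j>0$ exactly for $1\le j\le J^*$. Term by term, $\Gamma(\rho)/(1-\rho)^{J^*}$ is strictly increasing in $\rho$. Also $\Gamma(0+)=-\infty$ and $\Gamma(1-)=\log L$. Hence $\rho^*$ exists and is unique, and $\Gamma<0$ on $(0,\rho^*)$.

If $\PP[\gamma\ge j]=(1-\rho)^j$, then for $0\le J\le\infty$,
\[
\E\log(Lg_{\gamma\wedge J})=\log L+\sum_{j=1}^J(1-\rho)^j\omega_j.
\]
This is largest at $J=J^*$. So if $\sigma$ is independent of $\gamma$ and $\PP[\sigma<\infty]\le\eps$, then
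\begin{equation}\label{eq:drift}
\E\log(Lg_{\gamma\wedge\sigma})\le\Gamma(\rho).
\end{equation}
Equality holds if $\sigma=J^*$ with probability $\eps$ and $\sigma=\infty$ otherwise.

\textit{Step (ii): A small moment.}
For (C5), declare every $t\ge0$ with $U_t<\rho$ open. Lemma~\ref{lem:restart} remains valid. Put $\kappa=\rho|\Gamma(\rho)|/2$ and
\[
X_t=\log(Lg_{\ell_t})+\kappa(\ell_t+1).
\]
By \eqref{eq:drift} and $\E(\gamma_t+1)=1/\rho$, we have $\E[X_t\mid\F_t]\le\Gamma(\rho)/2<0$. Also $|X_t|\le V$, where $V=(\kappa+\log(L/q))(\gamma_t+1)$ has a geometric tail. As usual in drift analysis \cite{Hajek}, the inequality $e^y\le1+y+y^2e^{|y|}$ gives
\begin{equation}\label{eq:mgf}
\E[e^{\theta X_t}\mid\F_t]\le1+\tfrac\theta2\Gamma(\rho)+\theta^2\E[V^2e^{\theta V}]\le1
\end{equation}
for a sufficiently small $\theta\in(0,1]$. Set $\mu=e^{-\kappa\theta}$.

\textit{Step (iii): Iteration.}
Let $j_0=\min\{j:L^j\ge Cq^j\}$ and $c_1=c\sum_{i=0}^{j_0}L^i$. Then
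\begin{equation}\label{eq:affine}
F(x_j(r))\le Lg_jr+c_1.
\end{equation}
For $j<j_0$ this follows by iterating $F$. For $j\ge j_0$ it follows from $x_j(r)\le Cq^jr=g_jr$.

Let $A_0=C^\theta/\rho$ and $m=n-t$. We prove by backward induction on $t$ that
\begin{equation}\label{eq:ind}
\E[D_n^\theta\mid\F_t]\le A_0\mu^mD_t^\theta+A_0c_1^\theta\sum_{i=0}^{m-1}\mu^i.
\end{equation}
The case $m=0$ is clear. On $\{\ell_t=j\}$ with $j<m$, apply the hypothesis at time $t+j+1$. By Lemma~\ref{lem:restart}, \eqref{eq:affine} and the subadditivity of $y^\theta$, the resulting bound is at most
\[
A_0\mu^mD_t^\theta e^{\theta X_t}+A_0c_1^\theta\sum_{i=0}^{m-1}\mu^i.
\]
On $\{\ell_t\ge m\}$ we have $D_n\le Cq^mD_t\le CLg_mD_t$. Time $t+m$ is open with probability $\rho$, independently of $\F_{t+m}$. Therefore $\PP[\ell_t=m\mid\F_t]\ge\rho\,\PP[\ell_t\ge m\mid\F_t]$, and the event $\{\ell_t\ge m\}$ contributes at most
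\[
A_0\mu^mD_t^\theta\,\E[e^{\theta X_t}\mathbf 1\{\ell_t=m\}\mid\F_t].
\]
Adding the contributions and using \eqref{eq:mgf} proves \eqref{eq:ind}. The case $t=0$ is the moment bound. If $c=0$, Markov's inequality shows that \eqref{eq:exp} fails at time $t$ with probability at most $\eta(1-\sqrt\mu)\mu^{t/2}$. Summing over $t$ completes (C5).

\textit{Step (iv): The critical instance.}
We use an infinite version of the instance in Theorem~\ref{thm:exact}. For each finite sequence $e=(e_1,\dots,e_i)$ of nonnegative integers and each $j\ge0$, place a distinct node $[e,j]$ at distance $d^\circ g_j\prod_l(Lg_{e_l})$ from the unit disk. Start at $[\emptyset,0]$. Action $\mathsf b$ leads from $[e,j]$ to $[(e,j),0]$. Action $\mathsf a$ leads to $[e,j+1]$, except that at $j=J^*$ it acts like $\mathsf b$ with probability $\eps$. All other states lead to the origin.

Conditions (A1) and (A2) follow from $g_{j+1}\le Lg_j$ and $g_{i+j}\le Cq^{i+j}\le Cq^jg_i$. Take $\hat v_b\equiv1$, $\hat v_a$ as in \eqref{eq:critics}, and $\rho_t\equiv\rho^*$. Then $\mathsf b$ is played at $t\ge1$ exactly when $U_t<\rho^*$.

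The entries $e_2,e_3,\dots$ produced along the trajectory are independent and identically distributed. By the equality case of \eqref{eq:drift}, the variables $\xi_l=\log(Lg_{e_l})$, $l\ge2$, have mean zero. Their variance is finite and positive. If $N_n$ entries have been produced by time $n$, then $N_n/n$ tends almost surely to a positive constant, by the law of large numbers. Under these conditions, Anscombe's theorem \cite{Gut} states that $n^{-1/2}\sum_{l=2}^{N_n}\xi_l$ converges in law to a nondegenerate centered normal variable.

The difference between $\log D_n$ and this sum is $\log(d^\circ Lg_{e_1})+\log g_j$, where $j$ is the current index. It is tight, because $j$ is at most the time since the last base action (or since time $0$). Thus $n^{-1/2}\log D_n$ has the same normal limit, which proves (C6).
\end{proof}

\begin{corollary}
Let $\bar\rho_t=\lambda^tp_{\mathrm{relax}}$ for $t\ge1$, and let $\eta\in(0,1)$. If $0<\lambda<1$ and $\eta_k\le\eta/2$, then with probability at least $(1-\eps)(1-\eta)$,
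\[
\Tset\le\Bigl\lceil\frac1{1-\lambda}\log\frac2{(1-\lambda)\eta}\Bigr\rceil+\tau_k .
\]
If \eqref{eq:linear} holds with $c=0$ and $p_{\mathrm{relax}}<\rho^*$, then with probability at least $1-\eta$,
\[
\Tset=O\Bigl(1+\log\frac{d^\circ}{d^*\eta}\Bigr),
\]
uniformly in $\lambda\in(0,1]$.
\end{corollary}

\begin{proof}
Use (C3) and $\Pi_t\ge1-e^{-(1-\lambda)t}/(1-\lambda)$ for the first bound, and \eqref{eq:exp} for the second.
\end{proof}

\section{EXAMPLES}\label{sec:examples}

\subsection{The Earlier Constants}

The proof of \cite[Theorem~2]{Multi} claims confidence $1-\eps$ for the overshoot bound $\beta(d_{\max},0)$. It claims the same for a finite random settling time $T$ whose law depends only on $\beta$, $d_{\max}$, $d^*$ and $\bar\rho$. Both claims fail in the following instance.

Let $\mathbb S=\R$, $\G=[-1,1]$, $s_0=3/2$ and $d^\circ=1/2$. Use \eqref{eq:critics} with $R=3/2$. Fix an integer $m\ge1$ and put $w=1+3\cdot2^m$. Action $\mathsf b$ always leads to $2$. Action $\mathsf a$ halves the distance to $\G$ if $|s|>2$. It moves $2$ to $w$ with probability $\eps$, and leads to $0$ in all other cases.

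The instance is gated, with certificate $\beta(r,t)=2^{-t}r$. We may take $\bar p=2$ for $|s|<2$ and $\bar p=\max\{|s|,w\}$ elsewhere. Then $\beta(d_{\max},0)=2<d(w)$.

Until $w$ is visited, an open time yields a base action unless the previous time did. So at least half of the $N$ open times lead to the state $2$, and
\[
\PP[w\text{ is never visited}]\le\E(1-\eps)^{N/2}\le e^{-\eps\Lambda/2}.
\]
The experiment in \cite{Multi} uses $\lambda=0.99$ and $p_{\mathrm{relax}}=0.8$, so $\Lambda=79.2$. For $\eps=0.05$, the overshoot bound therefore holds with probability below $0.14$, rather than $0.95$. A visit to $w$ also forces $\Tset>m$. Hence $\PP[\Tset\le T]\le e^{-\eps\Lambda/2}+\PP[T>m]$, which is below $0.14$ for large $m$.

The existence of some overshoot bound, as stated in \cite{Multi}, remains true by (C1). Here $\delta_2$ from \eqref{eq:gated} has confidence above $0.98$.

\subsection{Two Exact Values}

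Let $\bar\rho\equiv0$, let $\beta$ be consistent, and take $r_0=d^\circ$. For $\delta_k\le\delta<\delta_{k+1}$,
\[
\sup_\M\PP\bigl[\sup_tD_t>\delta\bigr]=\eps^{k+1}.
\]
The upper bound follows from Steps (i) and (ii) of Theorem~\ref{thm:uniform}. For the lower bound, take a long horizon in \eqref{eq:W}, choose $J$ at the peak of the path \eqref{eq:x} in each of the first $k+1$ runs, and then choose $J=m$. Thus the levels $\delta_k$ in (C1) are exactly those at which the worst-case tail drops.

For $C=1$, Theorem~\ref{thm:critical} gives
\[
\rho^*=\frac{(1-\eps)\log(1/q)}{\log L+(1-\eps)\log(1/q)}.
\]
For example, $q=1/L$ and $\eps=0.05$ give $\rho^*=19/39$. The base policy may then be offered almost half of all steps forever. When also $\eps=0$, the condition $\rho<\rho^*$ reduces to $\rho\log L+(1-\rho)\log q<0$, which is known from control under packet losses \cite{Cetinkaya}. Theorem~\ref{thm:critical} adds the exact effect of transients ($C>1$) and of certificate failures ($\eps>0$).

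\section{CONCLUSION}

For consistent certificates, the recursion \eqref{eq:W} gives the best guarantee for Multi-CALF that can be deduced from the certificate, the growth bound and the schedule. For all certificates, a summable schedule gives almost sure convergence, and bounds on overshoot and first reaching time at any confidence, whatever the critics are. The loss $\eps$ persists in the uniform settling time, where it is unavoidable if one step can carry the state from the goal to beyond the tolerance.

Two cases remain in which we prove upper bounds but not equality. One is a certificate that is not consistent. The other is the subclass of gated instances with a prescribed value of $d_{\max}$.

\begin{thebibliography}{99}

\bibitem{Seto} D. Seto, B. Krogh, L. Sha, and A. Chutinan, ``The Simplex architecture for safe online control system upgrades,'' in \emph{Proc. American Control Conference}, 1998.

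\bibitem{Perkins} T. J. Perkins and A. G. Barto, ``Lyapunov design for safe reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol.~3, 2002.

\bibitem{Multi} G. Malaniya, A. Bolychev, G. Yaremenko, A. Krasnaya, and P. Osinenko, ``Multi-CALF: A policy combination approach with statistical guarantees,'' arXiv:2505.12350, 2025.

\bibitem{Wrapper} A. Bolychev, G. Malaniya, G. Yaremenko, A. Krasnaya, and P. Osinenko, ``A universal policy wrapper with guarantees,'' arXiv:2505.12354, 2025.

\bibitem{WrapperJ} G. Malaniya, A. Bolychev, and P. Osinenko, ``A universal policy wrapper with guarantees,'' arXiv:2611.02888, 2026.

\bibitem{Envelope} G. Malaniya, A. Bolychev, and P. Osinenko, ``Critic monotone envelope for assisting reinforcement learning agents,'' arXiv:2405.18118, 2026 version.

\bibitem{Agency} A. Bolychev, G. Malaniya, S. Ibrahim, and P. Osinenko, ``An agency-transferring model-free policy enhancement technique,'' arXiv:2606.09825, 2026.

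\bibitem{Chatterjee} D. Chatterjee and D. Liberzon, ``On stability of randomly switched nonlinear systems,'' arXiv:0711.3632, 2007.

\bibitem{Cetinkaya} A. Cetinkaya, H. Ishii, and T. Hayakawa, ``Networked control under random and malicious packet losses,'' arXiv:1606.05245, 2016.

\bibitem{Teel} A. R. Teel, J. P. Hespanha, and A. Subbaraman, ``A converse Lyapunov theorem and robustness for asymptotic stability in probability,'' \emph{IEEE Trans. Autom. Control}, vol.~59, pp.~2426--2441, 2014.

\bibitem{Durrett} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\bibitem{Sontag} E. D. Sontag, ``Comments on integral variants of ISS,'' \emph{Systems Control Lett.}, vol.~34, pp.~93--100, 1998.

\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, pp.~502--525, 1982.

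\bibitem{Gut} A. Gut, \emph{Stopped Random Walks: Limit Theorems and Applications}, 2nd ed. Springer, 2009, ch.~1.

\end{thebibliography}

\end{document}
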